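# Synthetic Coresets for Sine Wave Fitting: The Optimal Distortion in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *sine fitting* cost of a set $P\subseteq[N]$ of $n$ integers at a frequency $c\in[N]$ is $\sum_{p\in P}\sin^2(2\pi pc/N)$. A weighted subset of polylogarithmic size approximates this cost within $1\pm\varepsilon$ for every $c$, but the known constructions take time exponential in the bit length $\log N$. We ask what polynomial time can achieve if the coreset may contain *arbitrary* integers. We give a one-pass algorithm that runs in time $n(\log N)^{O(1)}$ and returns $O(\log^4N)$ weighted integers, preserving every cost within a factor $O(\log N/\log\log N)$. We then prove that this factor is optimal up to a constant. Under the standard Learning With Errors assumption, every polynomial-time algorithm with output of polylogarithmic size loses a factor $\Omega(\log N/\log\log N)$, however it chooses its points and weights.

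## 1 INTRODUCTION AND MOTIVATION

**Monitoring and discretization.** A sensor reports a stream of integers, and we want a periodic grid that passes near most of them, either to flag irregular readings or to round the data. Maalouf, Tukan, Price, Kane and Feldman (2022) model both tasks as constrained minimization, over $c\in[N]$, of
$$\mathrm{cost}(P,c)=\sum_{p\in P}\sin^2\Big(\frac{2\pi}{N}pc\Big).$$
They prove that a small weighted subset of $P$ can replace $P$ for all frequencies at once. Finding it takes them $O(nN)$ time, since they examine every frequency. For 64-bit data this is already out of reach.

**Synthetic points.** A solver that receives a weighted set of integers has no need for them to be input points. Residues modulo $N$ can be added, so there is also a natural supply of new points. A signed sum of many inputs is near the grid when all of them are very near it, and a single outlier moves it away. Such a sum records an outlier that the algorithm has not located. We determine how much this freedom is worth.

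### 1.1 Coresets

The subsets of Maalouf et al. (2022) are sampled according to sensitivities, whose sum they bound by $O(\log^4N)$. Up to a constant factor, the costs are Laplacian eigenvalues of the circulant graph generated by $P$. Cayley graph sparsifiers therefore also give coresets (Hsieh et al., 2026; Basu et al., 2026a). The best size is $O(\varepsilon^{-2}\log N)$, obtained by Basu et al. (2026b) in time $\mathrm{poly}(N,1/\varepsilon)$.

Over $\mathbb F_2^h$, Khanna et al. (2025) find $(1\pm\varepsilon)$-sparsifiers in time polynomial in the input length. For general $\mathbb Z_N$, we know of no earlier polynomial-time construction whose size and distortion are both polylogarithmic. We also know of no computational lower bound that allows new points.

**Oblivious embeddings.** The closest techniques come from $\ell_1$ subspace embeddings. Random signed sums at geometrically decreasing sampling rates appear in Verbin and Zhang (2012) and Clarkson and Woodruff (2015), and Li et al. (2021) randomize the rates. Our algorithm follows this design. Wang and Woodruff (2019) show that oblivious linear maps into polynomially many coordinates need distortion nearly linear in the dimension of the subspace. Our lower bound exploits a similar heavy tail, but it applies to algorithms that are neither linear nor oblivious.

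**Cryptographic tools.** Regev (2004) showed that a hidden period can be as hard to detect as lattice problems are to solve. We use the packed encryption of Peikert et al. (2008), and a digit encoding in the spirit of Brakerski et al. (2013). The principle that separately encrypted queries force *no-signaling* answers comes from work on delegation (Dwork et al., 2004; Kalai et al., 2014). Cryptographic hardness is known for private coresets (Ghazi et al., 2026). Our problem has no privacy constraint.

### 1.2 Our Contribution

We prove two matching bounds; see Theorem 3.

(i) Random subset sums give a synthetic coreset of polylogarithmic size and distortion $O(\log N/\log\log N)$. This bound is unconditional.

(ii) Under Learning With Errors (LWE), every polynomial-time construction of polylogarithmic size has distortion $\Omega(\log N/\log\log N)$. This holds for all large $N$, including primes and powers of two.

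## 2 PRELIMINARIES

**Notations.** We identify $[N]$ with $\mathbb Z_N$ and put $L=\lceil\log_2N\rceil$. Throughout, $N$ is sufficiently large, and polynomial time means $\mathrm{poly}(n,L)$. For real $y$, let $\lfloor y\rceil$ be a nearest integer and let $\|y\|=|y-\lfloor y\rceil|$.

For $x\in\mathbb Z_N$ let $\langle x\rangle=\|2x/N\|$. This function is even and subadditive. It satisfies $\langle jx\rangle=j\langle x\rangle$ for every positive integer $j$ with $j\langle x\rangle\le\frac12$, and
$$2\langle x\rangle\le|\sin(2\pi x/N)|\le\pi\langle x\rangle.\tag{1}$$
We also use $|\sin jy|\le j|\sin y|$, and the bound $\mathbb Ee^T\le e^{2\mathbb ET}$ for a sum $T$ of independent $[0,1]$-valued random variables.

**Definition 1 (Synthetic coreset).** Let $S$ be a list of elements of $\mathbb Z_N$ with nonnegative rational weights $v$, and let $\mathrm{cost}(S,v,c)=\sum_{s\in S}v(s)\sin^2(2\pi sc/N)$. The pair $(S,v)$ is a *synthetic coreset* for $P$, of size $|S|$ and *distortion* $D$, if
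$$\mathrm{cost}(P,c)\le\mathrm{cost}(S,v,c)\le D\cdot\mathrm{cost}(P,c)\qquad\text{for every }c\in[N].$$

The lower bound uses LWE with a polynomial modulus. This assumption follows from the worst-case hardness of approximating lattice problems within polynomial factors (Regev, 2009; Brakerski et al., 2013).

**Assumption 2 (LWE).** For every constant $C$ there are a power of two $q=q(\lambda)\le\lambda^{O(1)}$, an integer $1\le\beta\le q/\lambda^C$, and a distribution $\chi$ on $\{-\beta,\dots,\beta\}$, with the following property. Let $n\le\lambda^{O(1)}$, let $A\in\mathbb Z_q^{n\times\lambda}$, $u\in\mathbb Z_q^\lambda$ and $y\in\mathbb Z_q^n$ be uniform, and let $e\sim\chi^n$. Then circuits of size $\lambda^{O(1)}$ distinguish $(A,Au+e)$ from $(A,y)$ with advantage at most $\lambda^{-\omega(1)}$.

**Problem statement.** What is the least distortion of a synthetic coreset of size $L^{O(1)}$ that can be computed in polynomial time?

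## 3 SYNTHETIC CORESETS FOR SINE FITTING

**Theorem 3 (Main result: the optimal distortion).**

1. For every $P\subseteq[N]$ of $n>1$ integers, Algorithm 1 runs in time $nL^{O(1)}$. With probability at least $0.9$, it returns a synthetic coreset of size $O(L^3(1+\log n/\log L))$ and distortion $O(L/\log L)$.
2. Suppose that Assumption 2 holds. For every integer $\alpha\ge2$ there is $\kappa>0$ with the following property. For every randomized polynomial-time algorithm and all sufficiently large $N$, there is a set $P\subseteq[N]$ of $n=L^\alpha$ integers on which the algorithm returns a synthetic coreset of size at most $n/L$ and distortion $\kappa L/\log L$ with probability less than $\frac12$.

Since $\alpha$ is arbitrary, part 2 covers every polylogarithmic size. We prove part 1 in Section 3.1 and part 2 in Section 3.2. Two routine claims are proved in Appendix A.

### 3.1 Upper Bound On The Distortion

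> **Algorithm 1:** Random-Sums$(P,N)$
>
> 1. Set $k=\lceil\log_2L\rceil$, $b=L^3$ and $R=\lceil(\log_2n)/k\rceil+1$. Draw an offset $\tau\in[k]$ uniformly.
> 2. For each level $\ell=0,\dots,R-1$, set $\rho_\ell=2^{-\tau-k\ell}$ and $w_\ell=1/(b\rho_\ell)$.
> 3. For each level $\ell$, add to $S$ a total of $b$ sums $s=\sum_{p\in P}z_{s,p}\,p \bmod N$, and set $w(s)=w_\ell$. The coefficients $z_{s,p}$ are independent. They equal $1$ and $-1$ with probability $\rho_\ell/2$ each, and $0$ otherwise.
> 4. Return $(S,v)$, where $v=13w$.

The size and running time are immediate, and the sums can be updated as the points arrive. Write $\psi(c)=\mathrm{cost}(P,c)$. We first show that no cost is underestimated.

**Lemma 4.** With probability $1-o(1)$, we have $\mathrm{cost}(S,v,c)\ge\psi(c)$ for every $c$.

*Proof.* A sum $s$ of rate $\rho\le\frac12$ satisfies
$$\mathbb E\sin^2\frac{2\pi sc}N=\frac12\Big(1-\prod_{p\in P}\big(1-2\rho\sin^2\tfrac{2\pi pc}N\big)\Big)\in\Big[\frac{1-e^{-2\rho\psi(c)}}2,\ \rho\psi(c)\Big].\tag{2}$$
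Suppose that $\psi(c)\ge\frac14$. The first level with $\rho_\ell\psi(c)\le1$ has $\rho_\ell\psi(c)\ge1/(8L)$, and at this level (2) is at least $0.4\rho_\ell\psi(c)$. By Chernoff's bound, the level contributes at least $\psi(c)/5$ to $\mathrm{cost}(S,w,c)$, except with probability $e^{-L^2/160}$. We take a union bound over all such $c$.

Now let $c$ be any frequency with $\psi(c)>0$. Choose a positive integer $j$ with $j\max_p\langle pc\rangle\in[\frac14,\frac12]$. By (1), $\psi(jc)\ge\frac14$ and $\psi(jc)\ge4j^2\psi(c)/\pi^2$. Hence
$$\mathrm{cost}(S,w,c)\ge j^{-2}\,\mathrm{cost}(S,w,jc)\ge\frac4{5\pi^2}\psi(c)\ge\frac{\psi(c)}{13}.\qquad\square$$

Overestimates have heavy tails, so a union bound does not control them. We test against a random frequency instead. For $t\ge0$ define
$$Z(t)=\sum_ce^{-t\psi(c)},\qquad\nu_t(c)=\frac{e^{-t\psi(c)}}{Z(t)},\qquad\mu(t)=\mathbb E_{\nu_t}\psi=-(\ln Z)'(t).$$
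The function $\mu$ is nonincreasing, since its derivative is minus a variance. As $Z(0)=N$ and $Z\ge1$,
$$\int_0^\infty\mu(t)\,dt\le L.\tag{3}$$

The next lemma shows that $\nu_t$ detects every frequency of low cost. It is a periodic version of the standard lower bound on the Gaussian mass of a shifted lattice.

**Lemma 5.** Let $f:\mathbb Z_N\to[0,\infty)$ be even, with $\sqrt f$ subadditive. For every $c_0$ and $t$,
$$\nu_t\{c:f(c)\ge f(c_0)/4\}\ge\tfrac12e^{-t\psi(c_0)}.$$

*Proof.* We have $\sin^2(x+y)+\sin^2(x-y)\le2\sin^2x+2\sin^2y$. Summing over $P$ and using the AM–GM inequality gives
$$\nu_t(c+c_0)+\nu_t(c-c_0)\ge2e^{-t\psi(c_0)}\nu_t(c).$$
Let $J=\{c:f(c)<f(c_0)/4\}$. By subadditivity, $J+c_0$ and $J-c_0$ are disjoint from $J$. Summing over $c\in J$ gives $1-\nu_t(J)\ge e^{-t\psi(c_0)}\nu_t(J)$, which implies the lemma. $\square$

Define the sensitivity $\sigma(p)$ as the maximum of $\langle pc\rangle^2/\psi(c)$ over all $c$, with $0/0=0$. Apply Lemma 5 to $f(c)=\langle pc\rangle^2$ and a maximizing $c_0$, and integrate over $t$. This gives $\sigma(p)\le8\int_0^\infty\mathbb E_{\nu_t}\langle pc\rangle^2dt$. By (1) and (3),
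$$\sum_{p\in P}\sigma(p)\le2L.\tag{4}$$

At level $\ell$, call $p$ *small* if $w_\ell\sigma(p)\le L^{-3}$, *large* if $w_\ell\sigma(p)>L^2$, and *medium* otherwise. Since $w_{\ell+1}\ge Lw_\ell$, each point is medium at no more than five levels.

A point is used at level $\ell$ with probability at most $b\rho_\ell=1/w_\ell$. By (4), the probability that any point is used at a level where it is large is at most $\sum_p2\sigma(p)/L^2\le4/L$. Outside this event, each $s\in S$ equals $s'+s''$, where $s'$ collects its small terms and $s''$ its medium terms.

**Claim 6.** With probability $1-o(1)$, we have $\sum_sw(s)\langle s'c\rangle^2\le(2R+9)\psi(c)$ for every $c$.

The medium terms determine the distortion. Here the random offset saves the factor $k$.

**Lemma 7.** Let $D_0=10^6L/k$. With probability at least $0.99$, we have $\sum_sw(s)\langle s''c\rangle^2\le8D_0\psi(c)$ for every $c$.

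*Proof.* For each level $\ell$ put $t_\ell=D_0/w_\ell$, and define
$$T_\ell(c)=\sum_{s\in S}\min\Big\{\frac{w(s)}{w_\ell}\langle s''c\rangle^2,\,1\Big\},\qquad\Phi_\ell=\ln\mathbb E_{c\sim\nu_{t_\ell}}e^{T_\ell(c)}\ge0.$$
The sum runs over the points of all levels. The function $T_\ell$ is even, and $\sqrt{T_\ell}$ is subadditive.

Fix $\tau$ and $c$. The coefficients are independent and centered, so a sum of rate $\rho$ has $\mathbb E\langle s''c\rangle^2\le\rho\sum_{p\text{ medium}}\langle pc\rangle^2$. Each point is medium at most five times, so (1) gives $\mathbb ET_\ell(c)\le2\psi(c)/w_\ell$. Thus $\mathbb Ee^{T_\ell(c)}\le e^{4\psi(c)/w_\ell}$. By Jensen's inequality and the monotonicity of $\mu$,
$$\mathbb E[\Phi_\ell\mid\tau]\le\ln\frac{Z(t_\ell-4/w_\ell)}{Z(t_\ell)}\le\frac8{D_0}\cdot\frac{t_\ell}2\,\mu\Big(\frac{t_\ell}2\Big).$$

As $\tau$ and $\ell$ vary, the numbers $t_\ell/2$ are distinct terms of a geometric progression of ratio $2$. Also $t\mu(t)\le2\int_{t/2}^t\mu$. Averaging over $\tau$ and using (3), we get
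$$\mathbb E\sum_\ell\Phi_\ell\le\frac{16L}{kD_0}=16\cdot10^{-6}.$$
By Markov's inequality, with probability at least $0.99$ we have $e^{\Phi_\ell}-1\le1/200$ for every $\ell$. Assume this event.

If $T_\ell(c)\ge1/16$, then Lemma 5 gives
$$\frac1{200}\ge\frac12e^{-t_\ell\psi(c)}\big(e^{T_\ell(c)/4}-1\big)\ge\frac1{130}\,e^{T_\ell(c)/4-t_\ell\psi(c)}.$$
Consequently, for all $\ell$ and $c$,
$$T_\ell(c)\ge\tfrac1{16}\quad\Longrightarrow\quad w_\ell T_\ell(c)\le4D_0\psi(c).\tag{5}$$

Fix $c$. Let $\ell$ be the largest level with $T_\ell(c)\ge1/16$, or $\ell=-1$ if there is none. Terms from levels at most $\ell$ are not truncated in $T_\ell$. By (5), these levels contribute at most $4D_0\psi(c)$ to $\sum_sw(s)\langle s''c\rangle^2$.

Let $F$ be the contribution of the remaining levels, and suppose that $F>0$. Since $T_{\ell+1}(c)<1/16$, none of its terms is truncated, and $F<w_{\ell+1}/16$. Choose a power of two $j$ with $j^2F/w_{\ell+1}\in[\frac1{16},\frac14)$. Every $s$ above level $\ell$ has $j\langle s''c\rangle<\frac12$, and so $\langle s''jc\rangle=j\langle s''c\rangle$. It follows that $T_{\ell+1}(jc)\ge j^2F/w_{\ell+1}\ge1/16$. Now (5) gives
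$$j^2F\le4D_0\psi(jc)\le4D_0j^2\psi(c).\qquad\square$$

By (1), Claim 6 and Lemma 7, with probability $0.99-o(1)$ every $c$ satisfies
$$\mathrm{cost}(S,v,c)\le26\pi^2(2R+9+8D_0)\,\psi(c).$$
Since $n\le N$, we have $R\le L/k+2$. Together with Lemma 4, this proves part 1 of Theorem 3.

### 3.2 Lower Bound On The Distortion

We hide many sparse vectors in the input, each at its own secret frequency. The output then assigns an answer to each vector. Answers add when vectors do, and an efficient algorithm cannot adapt one answer to the other hidden vectors. We show that such an algorithm must occasionally overestimate a cost by a large factor. Correctness on all the hidden vectors makes these overestimates too rare.

**Parameters.** Let $n=L^\alpha$ and $\lambda=\lceil\sqrt L\rceil$. Take $q,\beta,\chi$ from Assumption 2 with $C=18\alpha$, so that $q\ge\beta n^9$. Define $r$ by $n/20<2^r\le n/10$, and put $H=2^{r-1}$ and $B=12qn^3$. Let $d$ be the largest integer for which $h=\lambda+3d+r$ satisfies $B^{h+2}\le N$. Then
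$$r=\Theta(\log L),\qquad d=\Theta(L/\log L),\qquad h\le L,$$
with constants that depend only on $\alpha$.

Suppose that, for infinitely many $N$, a polynomial-time algorithm achieves size $n/L$ and distortion $D=d/1000$ with probability at least $\frac12$ on every set of $n$ points. It suffices to derive a contradiction. We hardwire the parameters into all circuits, and ignore the negligible error of sampling with fair bits.

For vectors over $\mathbb Z_q$, write $|x|=\sum_i\|x_i/q\|$ and $|a|_v=\sum_iv_i\|a_i/q\|$. Both functions are even and subadditive. The first step replaces integers by rows of digits.

**Claim 8.** There is a randomized polynomial-time procedure that maps any $Y\in\mathbb Z_q^{n\times h}$ to a matrix $\hat Y$ over $\mathbb Z_q$, with $h$ columns and at most $n/L$ rows, and to row weights $v\ge0$. With probability at least $\frac12$, all pairs $(x,a)=(Yu,\hat Yu)$ with $u\in\mathbb Z_q^h$ satisfy
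$$\tfrac12|x|-\tfrac1n\le|a|_v\le2D|x|+\tfrac1n.\tag{6}$$

**Messages and answers.** Let $m=3d+r$. We view the columns of a matrix $X\in\mathbb Z_q^{n\times m}$ as *messages* placed in $m$ *slots*. Draw $A\in\mathbb Z_q^{n\times\lambda}$, $U\in\mathbb Z_q^{\lambda\times m}$ and $G\in GL_m(\mathbb Z_q)$ uniformly, and set
$$Y=\big[\,A\ \big|\ (X-AU)G\,\big],\qquad W=\begin{bmatrix}U\\G^{-1}\end{bmatrix}.$$
Then $YW=X$. Apply Claim 8 to $Y$, and call the columns of $\hat YW$ the *answers*. A slot with message $x$ and answer $a$ *passes* if $(jx,ja)$ satisfies (6) for every $j\in\mathbb Z_q$. Otherwise it *fails*. Passing can be tested in polynomial time from $(v,x,a)$.

The construction has three properties.

* **Correctness.** For every $X$, all slots pass with probability at least $\frac12$.
* **Symmetry.** For invertible $G_0$, the weights and answers for $XG_0$ are distributed as $(v,\hat YWG_0)$. Indeed, replacing $(X,U,G)$ by $(XG_0,UG_0,G_0^{-1}G)$ preserves $Y$ and turns $W$ into $WG_0$.
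* **Secrecy.** Let the messages be efficiently samplable, and suppose that one of them contains an independent summand $e\sim\chi^n$. Consider an efficient test that sees $v$ and the messages and answers of the other slots. Replacing this one message by an independent uniform vector changes the expectation of the test negligibly.

To verify secrecy, write the message as $x'+e$, and let $u$ be its column of $U$. The other answers use only the other columns of $U$. So the view of the test can be generated from $(A,e-Au)$, by using $x'+(e-Au)$ as the corresponding column of $X-AU$. Assumption 2 lets us replace $e-Au$ by a uniform vector.

**The messages we use.** A message of *level* $0$ is $(q/2^r)\mathbf e_i+\xi$. Here $\mathbf e_i$ is a uniformly random standard basis vector, and the noise $\xi$ is uniform in $\{-M,\dots,M\}^n$ with $M=\beta n^4$. For $0\le\ell<r$, a message of *level* $\ell$ is a sum of $2^\ell$ independent messages of level $0$.

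For such a message $x$ and any $j\le2r$, the noise changes $|2^jx|$ by at most $n^4M/q\le1/n$. Hence
$$|2^jx|\le2^{\ell+j-r}+\tfrac1n\quad(0\le j<r),\qquad\quad|2^jx|\le\tfrac1n\quad(r\le j\le2r).\tag{7}$$
A *packed* message of level $\ell$ is $\sum_{i=0}^{r-1}2^ix_i$, where the $x_i$ are independent messages of level $\ell$.

The first $3d$ slots are *guards*. They always hold independent messages of three kinds:

* $d$ messages of level $0$;
* $d$ messages of uniformly random levels;
* $d$ packed messages of uniformly random levels.

An *experiment* places up to $r$ further messages, called *probes*, in the next slots. The probes are independent of the guards, and unused slots hold independent uniform vectors. Let $E$ be the event that all guards pass. By correctness, $\Pr[E]\ge\frac12$ in every experiment.

The next lemma lets us compare experiments. A *test* is an efficiently computable $[0,1]$-valued function. It always sees $v$ and the messages and answers of the guards.

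**Lemma 9 (No signaling).** Let the probes $x_i$ be independent messages of level $\ell$, with answers $a_i$. Each of the following replacements changes the expectation of a test by at most $2/n$.

(a) The test also sees $x^*=\sum_i\gamma_ix_i$ and $\sum_i\gamma_ia_i$, where the $\gamma_i\in[0,2^r]$ are fixed integers and one of them is $1$. We replace this pair by the message and answer in the experiment whose only probe is $x^*$.

(b) The test also sees two probes and their answers. We pass to the experiment with only these two probes.

*Proof.* For (a), permute the probes so that $\gamma_0=1$. By symmetry, we may use the probes $(x^*,x_1,x_2,\dots)$ and show the test the first of them and its answer.

Add independent vectors $e_i\sim\chi^n$ to the $x_i$ with $i\ge1$, keeping $x^*$ fixed. In terms of the original independent messages, this shifts each such $x_i$ by $e_i$, and shifts $x_0$ by $-\sum_{i\ge1}\gamma_ie_i$. At most $rn$ entries move, each by at most $rn\beta$. Every entry has an independent summand that is uniform in $\{-M,\dots,M\}$. The joint law therefore changes by at most $r^2n^2\beta/M\le1/n$ in total variation.

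By secrecy, we may now replace the unseen probes by uniform vectors, one at a time, at negligible total cost. For (b), apply the same two steps directly to the unseen probes. $\square$

Next we show that probes rarely fail when the guards pass.

**Claim 10.** The following bounds hold.

(a) For a single probe of level $0$, $\Pr[E\text{ and the probe fails}]\le1/d$.

(b) For a single probe of level $\ell$, the sum of this probability over $\ell$ is at most $r/d$. The same holds for a single packed probe.

(c) For two independent probes of level $\ell$, the sum over $\ell$ of $\Pr[E\text{ and both fail}]$ is at most $2r^2/d^2$.

*Proof.* Draw $j\in\{1,2\}$ probes independently from the law of one kind of guard. By symmetry, these probes and the $d$ guards of that kind are exchangeable. So the probability that exactly the probes fail, among these $d+j$ slots, is at most $1/\binom{d+j}j$. This proves (a). Conditioning on the levels of the probes gives (b) and (c). $\square$

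A probe of level $\ell$ with answer $a$ *overshoots* if $|Ha|_v>5D2^\ell$. By (6) and (7), such a probe fails. Let $\eta_\ell$ be the probability that $E$ holds and a single probe of level $\ell$ overshoots. Claim 10 gives $\sum_\ell\eta_\ell\le r/d$. Packed messages improve this by a factor $r$, which is what makes our bound tight.

**Lemma 11.** $\sum_{\ell=0}^{r-1}\eta_\ell\le(1+o(1))/d$.

*Proof.* Use $r$ independent probes $x_0,\dots,x_{r-1}$ of level $\ell$. Put $x^*=\sum_j2^jx_j$ and $a^*=\sum_j2^ja_j$. For each $i$, (7) gives
$$|2^{r-1-i}x^*|\le\sum_j|2^{r-1-i+j}x_j|\le2^\ell+r/n.$$
Suppose that the pair $(x^*,a^*)$ passes, and so does every probe other than $i$. Then
$$|Ha_i|_v\le|2^{r-1-i}a^*|_v+\sum_{j\ne i}|2^{r-1-i+j}a_j|_v\le4D\Big(2^\ell+\frac rn\Big)+\frac rn\le5D2^\ell.$$

Thus the event that probe $i$ overshoots and all other probes pass forces $(x^*,a^*)$ to fail. These $r$ events are disjoint. Therefore
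$$\sum_i\Pr[E,\ i\text{ overshoots}]\le\Pr[E,\ (x^*,a^*)\text{ fails}]+\sum_{i\ne j}\Pr[E,\ i\text{ and }j\text{ fail}].$$
Apply Lemma 9 to every term, sum over $\ell$, and use Claim 10. We obtain
$$r\sum_\ell\eta_\ell\le\frac rd+\frac{2r^4}{d^2}+O\Big(\frac{r^3}n\Big)=(1+o(1))\frac rd.\qquad\square$$

In the other direction, a small output forces overshoots.

**Lemma 12.** $10D\sum_{\ell=0}^{r-1}\eta_\ell\ge\frac1{25}-\frac{5D}d-o(1)$.

*Proof.* Call an output row $i$ *heavy* if $v_i>8D$. Let $V(a)$ be the contribution of the heavy rows to $|Ha|_v$. This function is subadditive. For a single probe of level $\ell$ with answer $a$, define
$$g_\ell=\mathbb E\big[\mathbf 1_E\cdot\min\{2^{-\ell}V(a),\,5D\}\big].$$

*The bottom level.* If a probe of level $0$ passes, then $|Ha|_v\le2D$ by (6) and (7). So $\|Ha_i/q\|<\frac14$ on every heavy row $i$. Doubling is exact on these rows, and hence $V(a)\le\frac12|2^ra|_v\le2D/n$. By Claim 10(a),
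$$g_0\le5D/d+o(1).$$

*The top level.* A message $x$ of level $r-1$ draws $H$ basis vectors. The expected number of pairs of equal draws is at most $H^2/(2n)\le H/40$. With probability at least $0.9$ there are at most $H/4$ such pairs. Then at least $H/2$ basis vectors are drawn exactly once, and $|Hx|\ge H/4-1/n$.

If the probe also passes, then $|Ha|_v\ge H/8-2/n$. The rows that are not heavy contribute at most $4Dn/L=o(H)$ to this sum, so $V(a)\ge H/10$. By Claim 10(b),
$$g_{r-1}\ge\frac1{10}\Big(\frac12-\frac1{10}-\frac rd\Big)=\frac1{25}-o(1).$$

*One step.* Take two independent probes of level $\ell<r-1$, with answers $a$ and $a'$. Their sum is a message of level $\ell+1$. If neither probe overshoots, then neither $2^{-\ell}V(a)$ nor $2^{-\ell}V(a')$ is truncated at $5D$, and
$$2^{-\ell-1}V(a+a')\le\tfrac12\big(2^{-\ell}V(a)+2^{-\ell}V(a')\big).$$
Otherwise we bound the truncated value for $a+a'$ by $5D$. Taking expectations on $E$ and applying Lemma 9(a) to each term gives
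$$g_{\ell+1}\le g_\ell+10D\eta_\ell+O(D/n).$$
The lemma follows by summing over $\ell$, since $rD/n=o(1)$. $\square$

Lemmas 11 and 12 give $\frac1{25}\le15D/d+o(1)=0.015+o(1)$, a contradiction. This proves part 2 of Theorem 3.

## 4 REMARKS AND EXTENSIONS

**Data discretization.** Moving every point to the nearest root of the wave of frequency $c$ costs $\frac N{2c}\sum_p\langle pc\rangle$. By (8) in the appendix, a synthetic coreset preserves this quantity with the same distortion, up to a constant factor. The lower bound uses the coreset only through (8). Both parts of Theorem 3 therefore hold for the rounding error as well.

**Circulant graphs.** For odd $N$, the numbers $4\,\mathrm{cost}(P,c)$ are exactly the Laplacian eigenvalues of the graph with edges $\{x,x+p\}$, for $x\in\mathbb Z_N$ and $p\in P$. Under LWE, $\Theta(\log N/\log\log N)$ is thus the best factor within which polynomial time can spectrally approximate a circulant graph by one with polylogarithmically many generators. The new generators may be arbitrary. This contrasts with the factor $1+\varepsilon$ over $\mathbb F_2^h$.

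**An assumption is needed.** Approximating a sensitivity is an NP optimization problem. If $\mathrm P=\mathrm{NP}$, the sampling scheme of Maalouf et al. (2022) runs in polynomial time. An unconditional proof of part 2 would therefore separate P from NP.

## 5 CONCLUSION, NOVELTY, AND FUTURE WORK

**Conclusion.** Sine fitting has coresets of logarithmic size and distortion $1+\varepsilon$. Under LWE, the best distortion that polynomial time can guarantee at polylogarithmic size is $\Theta(\log N/\log\log N)$. It is attained by sums whose coefficients do not depend on the data.

**Novelty.** The lower bound assumes nothing about how the output points are formed. It derives the linear structure that it needs from the frequencies, and replaces obliviousness by no-signaling. The upper bound controls heavy tails at all $N$ frequencies through the single integral (3).

**Future work** includes (i) reducing the size in part 1 to nearly $\log N$, (ii) finding the optimal distortion at larger sizes, and (iii) deciding whether negative weights help.

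## References

Basu, A., Kothari, P. K., Liu, Y. P., and Meka, R. (2026a). Sparsifying sums of positive semidefinite matrices. *SODA*.

Basu, A., Kothari, P. K., Meka, R., and Tudose, S. (2026b). Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261.

Brakerski, Z., Langlois, A., Peikert, C., Regev, O., and Stehlé, D. (2013). Classical hardness of learning with errors. *STOC*.

Clarkson, K. L. and Woodruff, D. P. (2015). Sketching for M-estimators: a unified approach to robust regression. *SODA*.

Dwork, C., Langberg, M., Naor, M., Nissim, K., and Reingold, O. (2004). Succinct proofs for NP and spooky interactions. Manuscript.

Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., and Manurangsi, P. (2026). Computational hardness of private coreset. arXiv:2602.17488.

Hsieh, J.-T., Lee, D. Z., Mohanty, S., Putterman, A., and Zhang, R. Y. (2026). Sparsifying Cayley graphs on every group. *SODA*.

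Kalai, Y. T., Raz, R., and Rothblum, R. D. (2014). How to delegate computations: the power of no-signaling proofs. *STOC*.

Khanna, S., Putterman, A., and Sudan, M. (2025). Efficient algorithms and new characterizations for CSP sparsification. *STOC*.

Li, Y., Woodruff, D. P., and Yasuda, T. (2021). Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. *COLT*.

Maalouf, A., Tukan, M., Price, E., Kane, D., and Feldman, D. (2022). Coresets for data discretization and sine wave fitting. *AISTATS*.

Peikert, C., Vaikuntanathan, V., and Waters, B. (2008). A framework for efficient and composable oblivious transfer. *CRYPTO*.

Regev, O. (2004). New lattice-based cryptographic constructions. *J. ACM*, 51(6).

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6).

Verbin, E. and Zhang, Q. (2012). Rademacher-sketch: a dimensionality-reducing embedding for sum-product norms, with an application to earth-mover distance. *ICALP*.

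Wang, R. and Woodruff, D. P. (2019). Tight bounds for $\ell_p$ oblivious subspace embeddings. *SODA*.

## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Claim 6

Fix $\tau$ and $c$. We may assume that $\psi(c)>0$, since otherwise both sides vanish. Let $\theta_p\in[-\frac12,\frac12]$ represent $2pc/N$ modulo $1$, and put
$$\zeta_s=\sqrt{w(s)/\psi(c)}\sum_{p\text{ small}}z_{s,p}\theta_p.$$
Then $w(s)\langle s'c\rangle^2\le\zeta_s^2\,\psi(c)$.

The summands of $\zeta_s$ are independent, centered and bounded by $L^{-3/2}$. Their total variance is at most $1/b=L^{-3}$. Bernstein's inequality gives $\Pr[\zeta_s^2>9/L]\le2e^{-2L}$.

The variables $\min\{L\zeta_s^2/9,1\}$ are independent, and their sum has mean at most $LR/9$. By the exponential moment bound of Section 2, this sum exceeds $2LR/9+L$ with probability at most $e^{-L}$. Hence $\sum_s\zeta_s^2\le2R+9$, except with probability $e^{-L}+2|S|e^{-2L}$. A union bound over the $N\le2^L$ frequencies finishes the proof. $\square$

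### A.2 Proof of Claim 8

The Fourier series of $|\sin y|$ can be written as
$$|\sin y|=\frac8\pi\sum_{j\ge1}\frac{\sin^2(jy)}{4j^2-1}.$$
Its coefficients are positive. Applying Definition 1 at all multiples of $c$, and then (1), shows that a coreset of distortion $D$ satisfies
$$\frac12\sum_{p\in P}\langle pc\rangle\le\sum_{s\in S}v(s)\langle sc\rangle\le2D\sum_{p\in P}\langle pc\rangle\qquad\text{for every }c.\tag{8}$$

Represent the entries of $Y$ in $\{0,\dots,q-1\}$, and index its columns by $0\le j<h$. Define
$$p_i=(i-1)B^h+\sum_{j<h}Y_{ij}B^j\quad(i\in[n]),\qquad c_j=\Big\lfloor\frac N{2qB^j}\Big\rceil.$$
The $p_i$ are distinct and smaller than $B^{h+1}\le N/B$. Run the assumed algorithm on them, replacing a malformed or oversized output by the empty list. For each $s\in S$, let $\hat Y$ have a row of weight $v(s)$ with entries $\lfloor2qc_js/N\rceil\bmod q$. With probability at least $\frac12$, (8) holds. Assume that it does.

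The number $2c_jp_i/N$ is within $1/B$ of $p_i/(qB^j)$. In the latter, the digits above position $j$ contribute an integer, because $q$ divides $B$. The digits below position $j$ contribute at most $2/B$. Thus $2c_jp_i/N$ is within $3/B$ of $Y_{ij}/q$ modulo $1$.

Let $u\in\{0,\dots,q-1\}^h$, and put $c=\sum_ju_jc_j$ and $\delta=3nhq/B$. The last estimate gives
$$\Big|\sum_i\langle p_ic\rangle-|Yu|\Big|\le\delta,\qquad\sum_j\sum_i\langle p_i\,qc_j\rangle\le\delta.\tag{9}$$

On the output side, $2c_js/N$ is within $\langle s\,qc_j\rangle/q$ of $\hat Y_{sj}/q$ modulo $1$. Since $u_j<q$, applying (8) at the frequencies $qc_j$ and then (9) gives
$$\Big|\sum_sv(s)\langle sc\rangle-|\hat Yu|_v\Big|\le\sum_j\sum_sv(s)\langle s\,qc_j\rangle\le2D\delta.$$
Combining this with (8) at $c$ and with (9) proves (6), with additive error at most $4D\delta=Dh/n^2\le1/n$. $\square$
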